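# Adaptive Federated Minimax Optimization with Optimal Communication: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive matrices are used in federated minimax optimization to reduce the cost of badly scaled variables. We determine how much communication any adaptive rule can save on high-dimensional nonconvex-PL problems. Suppose the problem has condition number $\kappa_\star$ in an unknown metric on the dual variable, and that the metric has eigenvalue ratio at most $\chi$. Existing algorithms find an $\epsilon$-stationary point in $\tilde O(\kappa_\star\chi\epsilon^{-2})$ rounds, while $\tilde O(\kappa_\star\epsilon^{-2})$ rounds would suffice if the metric were known. We prove that the optimal dimension-free complexity is $\tilde\Theta(\kappa_\star\chi^{3/4}\epsilon^{-2})$. The upper bound is attained by a randomized momentum method that forms no matrix. The lower bound holds for diagonal metrics, randomized algorithms, any number of local steps, unrestricted messages and any positive gradient variance. Thus adaptivity recovers the fourth root of the ideal speedup, and momentum already recovers all of it.

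## 1 Introduction

Robust training and AUC maximization over distributed data lead to the problem

$$
\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^p} f(x,y)\equiv\frac1K\sum_{k=1}^K f^k(x,y),\tag{1}
$$

where client $k$ can sample gradients of $f^k$. We study the NonConvex-PL (NC-PL) setting, in which only the global function satisfies the Polyak-Łojasiewicz (PL) condition in $y$. Let $F(x)=\max_y f(x,y)$. The goal is a point with $\mathbb E\|\nabla F(x)\|\le\epsilon$.

Huang, Wang, Li and Chen [7] introduced AdaFGDA for this problem. Its server generates matrices $\rho_lI\preceq B_t\preceq\rho_uI$ that rescale the dual updates. Their experiments show a speedup, but their complexity bounds are of the same order with and without these matrices.

There is much to gain in principle, because a linear change of $y$ alters the condition number and leaves $F$ unchanged. Suppose a matrix $B$ with eigenvalue ratio $\chi$ gives condition number $\kappa_\star$. The Euclidean condition number can then be as large as $\kappa=\kappa_\star\chi$. The best known communication bound is linear in the condition number [14], so knowing $B$ would save a factor $\chi$. This raises the question:

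> **How much of this factor can a federated algorithm save when $B$ is unknown?**

We show that the answer is $\chi^{1/4}$, up to logarithms.

**Table 1.** Complexities for the NC-PL problem (1), with $\kappa=\kappa_\star\chi$. Gradient counts are per client and show the leading term as $\epsilon\to0$. **SS** means that smoothness of the samples is assumed. The orders stated in [7] suppress the dependence on $\kappa$ and $K$.

| Algorithm | Reference | Gradient | Communication | SS |
|---|---|---|---|---|
| AdaFGDA | [7] | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-2})$ | √ |
| FedSGDA-M | [15] | $O(\kappa^3K^{-1}\epsilon^{-3})$ | $O(\kappa^2\epsilon^{-2})$ | √ |
| FESS-GDA | [14] | $O(\kappa^2K^{-1}\epsilon^{-4})$ | $O(\kappa\epsilon^{-2})$ | |
| RM-FGDA | Theorem 1 | $\tilde O(\chi^{-1/4}\kappa^2K^{-1}\epsilon^{-4})$ | $\tilde O(\chi^{-1/4}\kappa\epsilon^{-2})$ | |
| Any dimension-free algorithm | Theorem 2 | | $\tilde\Omega(\chi^{-1/4}\kappa\epsilon^{-2})$ | |

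Our contributions are as follows.

1. We give a randomized momentum algorithm, RM-FGDA, that uses $\tilde O(\kappa_\star\chi^{3/4}\epsilon^{-2})$ rounds for every unknown metric, diagonal or not. Up to logarithms, it improves both leading complexities of [14] by $\chi^{1/4}$.
2. We prove a matching lower bound for all dimension-free randomized algorithms. It holds with two clients and a diagonal metric having only two distinct entries.
3. We prove the same lower bound with exact gradients for AdaFGDA. For general metrics, we also prove it with exact gradients for all deterministic algorithms whose number of calls does not depend on the dimension.

## 2 Related Works

### 2.1 Adaptive Algorithms

Adaptive server updates for federated minimization were studied in [13]. Comparisons with the best diagonal matrix are available for linear systems [8], and for convex minimization through multidimensional backtracking [10] and online scaling [6]. For example, the rate of [10] is within a factor $\sqrt{2d}$ of optimally preconditioned gradient descent. These arguments use convexity. Under the PL condition alone, the linear dependence on the Euclidean condition number cannot be improved [17].

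### 2.2 Distributed Minimax Optimization

The methods of [7, 15] combine local steps with variance reduction. FESS-GDA [14] uses the proximal smoothing of [16] and reaches $O(\kappa\epsilon^{-2})$ rounds. Pan and Li [12] proved that deterministic first-order methods need $\Omega(\kappa\epsilon^{-2})$ gradients on NC-PL problems. These last two results are the closest to ours. Both concern a known metric, which is the case $\chi=1$.

## 3 Preliminaries

### 3.1 Notations

The Euclidean norm is $\|\cdot\|$, and $\|y\|_B^2=y^\top By$. For $z=(x,y)$ and $g=(g_x,g_y)$, put $\|z\|_B^2=\|x\|^2+\|y\|_B^2$ and $\|g\|_{B^{-1}}^2=\|g_x\|^2+\|g_y\|_{B^{-1}}^2$. We write $s_+=\max(s,0)$ and $s_-=\max(-s,0)$. These operations and inequalities between vectors are entrywise. The letters $C,c$ denote large and small positive absolute constants. A tilde hides logarithmic factors.

### 3.2 Some Assumptions

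Fix $\kappa_\star,\chi\ge1$ and a symmetric matrix $B$ with $\chi^{-1}I\preceq B\preceq I$.

**Assumption 1.** Each local function satisfies $\|\nabla f^k(z)-\nabla f^k(z')\|_{B^{-1}}\le L\|z-z'\|_B$.

**Assumption 2.** The maximum defining $F$ is attained, and the global function satisfies
$$\|\nabla_yf(x,y)\|_{B^{-1}}^2\ge\frac{2L}{\kappa_\star}\big(F(x)-f(x,y)\big).$$

**Assumption 3.** A call to the oracle of client $k$ at $z$ returns a fresh unbiased estimate of $\nabla f^k(z)$ with Euclidean variance at most $\sigma^2$.

**Assumption 4.** Both $F(0)-\inf F$ and $F(0)-f(0,0)$ are at most $\Delta$.

These assumptions imply Euclidean $L$-smoothness and the Euclidean PL condition with constant $L/\kappa$, where $\kappa=\kappa_\star\chi$. We impose no bound on heterogeneity.

### 3.3 Distributed Minimax Optimization

An algorithm knows the scalar parameters above, but not $B$. In each round, every client makes adaptively chosen calls to its own oracle. The clients then exchange arbitrary messages through the server.

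We call an algorithm **dimension-free** if there are numbers $Q,r$, independent of $d$ and $p$, with the following property. On every instance it makes at most $Q$ calls, and with probability at least $0.9$ all its queries and its output have norm at most $r$. The numbers $Q,r$ may depend arbitrarily on all other parameters.

The next lemma consists of known results, applied in the variable $B^{1/2}y$.

**Lemma 1** ([9]; [11, Lemma A.5]). Under Assumptions 1 and 2, $F$ is $2\kappa_\star L$-smooth, and $\nabla F(x)=\nabla_xf(x,y^*)$ for every maximizer $y^*$. A maximizer nearest to $y$ in the $B$-norm satisfies $F(x)-f(x,y)\ge\frac{L}{2\kappa_\star}\|y-y^*\|_B^2$. Consequently,
$$\|\nabla F(x)-\nabla_xf(x,y)\|^2\le2\kappa_\star L\big(F(x)-f(x,y)\big).\tag{2}$$

## 4 Faster Federated Minimax Optimization Algorithm

RM-FGDA is a proximal point method in $x$. It solves each subproblem by ascent in $y$, using the recursion

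$$
w_t=y_{t-1}+s_tv_{t-1},\qquad y_t=w_t+\hat g_t,\qquad v_t=(1-\beta)\big(v_{t-1}+\hat g_t/2\big).\tag{3}
$$

Here $\beta=\chi^{-1/4}$, the $s_t$ are independent exponential variables of mean one, and $\hat g_t$ is a scaled gradient estimate at $w_t$.

Exponential extrapolation comes from continuized acceleration [5], and we use the identity for it exploited in [18]. The proximal dual function follows [16].

Let $\hat\nabla f$ denote the average of $q$ oracle answers from each client. Computing it takes one round.

**Algorithm 1: RM-FGDA**

1. Set $a_0=0$.
2. For $i=0,\dots,T-1$, set $a_{i+1}=\mathrm{Prox}(a_i,q)$.
3. Draw $i$ uniformly from $\{0,\dots,T-1\}$ and output $\hat x=\mathrm{Prox}(a_i,\lceil\kappa_\star\rceil q)$.

**Procedure** $\mathrm{Prox}(a,q)$. Set $y=0$, repeat the following epoch $I$ times, and return the last $x$.

1. Set $y_0=y$ and $v_0=0$.
2. For $t=1,\dots,J$:
   - Form $w_t$ by (3) and set $x_t=a$.
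   - Repeat $I$ times: $x_t\leftarrow x_t-\frac1{3L}\big(\hat\nabla_xf(x_t,w_t)+2L(x_t-a)\big)$.
   - Set $\hat g_t=\hat\nabla_yf(x_t,w_t)/(2L)$, and form $y_t,v_t$ by (3).
3. Draw $t$ uniformly from $\{J/2+1,\dots,J\}$ and set $(x,y)=(x_t,w_t)$.

## 5 Convergence Analysis

The proofs are in the Appendix.

### 5.1 Convergence Properties of RM-FGDA Algorithm

**Theorem 1.** Under Assumptions 1–4, take
$$T=\Big\lceil\frac{CL\Delta}{\epsilon^2}\Big\rceil,\quad J=2\lceil2400\kappa_\star\chi^{3/4}\rceil,\quad I=\lceil C\log(2\kappa T)\rceil,\quad q=1+\Big\lceil\frac{C\kappa\sigma^2}{K\epsilon^2}\Big\rceil.$$
Then RM-FGDA is dimension-free and $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$. It uses
$$O\big(\kappa_\star\chi^{3/4}\,T\log^2(2\kappa T)\big)$$
rounds and $\tilde O\big(\kappa_\star\chi^{3/4}(T+\kappa_\star)q\big)$ gradients per client.

**Remark 1.** Momentum averages about $1/\beta$ gradients. Converting this average from the Euclidean norm to the unknown norm costs $\chi\beta$ in our bound. The drift of the gradient during the averaging window costs $\beta^{-3}$. The two costs balance at $\chi^{3/4}$.

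### 5.2 Lower Bounds for Adaptive Algorithms

Suppose $K\ge2$, $\kappa_\star\ge C\log^6(2\kappa)$ and $L\Delta/\epsilon^2\ge C\log^3(2\kappa)$. Define
$$R_0=\frac{c}{\log^9(2\kappa)}\cdot\kappa_\star\chi^{3/4}\,\frac{L\Delta}{\epsilon^2}.$$

**Theorem 2.** Let $\sigma>0$. For every dimension-free randomized algorithm with at most $R_0$ rounds, there is an instance satisfying Assumptions 1–4, with diagonal $B$, on which $\mathbb E\|\nabla F(\hat x)\|>\epsilon$.

**Remark 2.** Up to logarithms, the instance has $L\Delta/\epsilon^2$ stages. Each stage has $\kappa_\star\sqrt\chi$ blocks, and each block takes $\chi^{1/4}$ rounds. With the other parameters fixed, its dimension is $O(Q^2r^2)$ for $r\ge1$. Letting $Q$ and $r$ grow polylogarithmically with the dimension therefore does not help.

**Theorem 3.** With exact gradients, each of the following algorithms has an instance satisfying Assumptions 1–4 on which $\|\nabla F(\hat x)\|\ge2\epsilon$ after at most $R_0$ rounds.

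(a) Any deterministic algorithm whose number of calls is bounded independently of the dimension. Here $B$ need not be diagonal.

(b) AdaFGDA, started at zero with scalar initial matrices and using either of the entrywise matrix rules in [7], with any step sizes and any number of local steps. Here $B$ is diagonal.

**Remark 3.** The oracle in Theorem 2 satisfies Assumption 3 but does not have smooth samples. We make no claim about arbitrary randomized algorithms with exact gradients or smooth samples. We also do not claim that the gradient count in Theorem 1 is optimal.

## 6 Conclusion

We determined, up to logarithms, the dimension-free communication complexity of federated NC-PL optimization with an unknown dual metric. A metric that would save a factor $\chi$ if known saves $\chi^{1/4}$ when unknown. Momentum attains this saving, and no dimension-free rule for generating adaptive matrices improves on it in the worst case.

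## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[2] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[3] J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel J. Math.*, 1986.

[4] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[5] M. Even et al. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. *NeurIPS*, 2021.

[6] W. Gao, Y.-C. Chu, Y. Ye, M. Udell. Gradient methods with online scaling. arXiv:2411.01803.

[7] F. Huang, X. Wang, J. Li, S. Chen. Adaptive federated minimax optimization with lower complexities. *AISTATS*, 2024. arXiv:2211.07303.

[8] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265.

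[9] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

[10] F. Kunstner, V. Portella, M. Schmidt, N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. *NeurIPS*, 2023.

[11] M. Nouiehed, M. Sanjabi, T. Huang, J. Lee, M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*, 2019.

[12] S. Pan, J. Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799.

[13] S. Reddi et al. Adaptive federated optimization. *ICLR*, 2021.

[14] W. Shen, M. Huang, J. Zhang, C. Shen. Stochastic smoothed gradient descent ascent for federated minimax optimization. *AISTATS*, 2024.

[15] X. Wu, J. Sun, Z. Hu, A. Zhang, H. Huang. Solving a class of non-convex minimax optimization in federated learning. *NeurIPS*, 2023.

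[16] J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*, 2022.

[17] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*, 2023.

[18] Q. Zhang, A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.

[19] H. Zhou, A. Han, A. Takeda, M. Sugiyama. The adaptive complexity of finding a stationary point. arXiv:2505.09045.

## A Appendix

### A.1 Convergence of RM-FGDA

Dividing $f$ by $L$, we assume $L=1$. Note that $\|g\|\le\|g\|_{B^{-1}}\le\sqrt\chi\,\|g\|$.

**Lemma 2.** Suppose $\|\nabla\varphi(y)-\nabla\varphi(y')\|_{B^{-1}}\le\|y-y'\|$. Run (3) for $J\ge2/\beta$ steps, with $v_0=0$ and $\hat g_t=\nabla\varphi(w_t)+e_t$. Let $\Gamma\ge\sup\varphi-\varphi(y_0)$ and $\mathcal E\ge\sum_t\mathbb E\|e_t\|^2$ be finite. Then

$$\sum_{t=2}^J\mathbb E\|w_t-w_{t-1}\|^2\le\frac{16}{\beta}\Big(\Gamma+\frac{\mathcal E}{\beta}\Big),\tag{4}$$

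$$\sum_{t>J/2}\mathbb E\|\nabla\varphi(w_t)\|_{B^{-1}}^2\le300\big(\chi^{3/4}\Gamma+\chi\mathcal E\big).\tag{5}$$

*Proof.* Put $g_t=\nabla\varphi(w_t)$ and $u_t=v_{t-1}+\hat g_t/2$. Integration by parts against the exponential density gives
$$\mathbb E[\varphi(w_t)-\varphi(y_{t-1})]=\mathbb E\langle g_t,v_{t-1}\rangle.$$
Euclidean smoothness gives $\varphi(y_t)-\varphi(w_t)\ge\frac12\|\hat g_t\|^2-\langle e_t,\hat g_t\rangle$. Adding the two,
$$\mathbb E[\varphi(y_t)-\varphi(y_{t-1})]\ge\mathbb E\Big[\|u_t\|^2-\|v_{t-1}\|^2+\tfrac14\|\hat g_t\|^2-\langle e_t,u_t+\hat g_t/2\rangle\Big].$$
We have $\|u_t\|^2-\|v_t\|^2\ge\beta\|u_t\|^2$. Summing over $t$ and applying Young's inequality yields
$$\mathcal S:=\sum_t\mathbb E\Big[\tfrac\beta2\|u_t\|^2+\tfrac18\|\hat g_t\|^2\Big]\le\Gamma+\mathcal E/\beta.$$
Since $w_t-w_{t-1}=\hat g_{t-1}+s_tv_{t-1}$ and $\mathbb Es_t^2=2$, the left side of (4) is at most $16\mathcal S/\beta$.

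Next, $2\beta u_t=\sum_{i\le t}\beta(1-\beta)^{t-i}\hat g_i$. For $t\ge1/\beta$ these weights sum to at least $1/2$. Write $\hat g_i=g_t+e_i+(g_i-g_t)$ and bound the last difference along the path. This gives
$$\tfrac12\|g_t\|_{B^{-1}}\le2\beta\sqrt\chi\,\|u_t\|+\sqrt\chi\sum_{i\le t}\beta(1-\beta)^{t-i}\|e_i\|+\sum_{i=2}^t(1-\beta)^{t-i}\|w_i-w_{i-1}\|.$$
Square, sum over $t$, and apply Young's convolution inequality. The left side of (5) is then at most
$$12\big(8\chi\beta\,\mathcal S+\chi\mathcal E+16\beta^{-3}\mathcal S\big)=288\chi^{3/4}\mathcal S+12\chi\mathcal E.$$
The bound on $\mathcal S$ completes the proof. ∎

For an anchor $a$, let $f_a=f+\|x-a\|^2$ and $F_a=F+\|x-a\|^2$. Both are $1$-strongly convex in $x$. Denote their minimizers by $x_a(y)$ and $a^+$, and put
$$\varphi_a(y)=\tfrac12f_a(x_a(y),y),\qquad\mathcal G_a(y)=F(x_a(y))-f(x_a(y),y).$$

**Lemma 3.** We have $\|x_a(y)-x_a(y')\|\le\|y-y'\|_B$, and $\varphi_a$ satisfies the smoothness hypothesis of Lemma 2. Moreover,
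$$\sup\varphi_a-\varphi_a(y)\le\mathcal G_a(y)\le2\kappa_\star\|\nabla\varphi_a(y)\|_{B^{-1}}^2,\qquad\|x_a(y)-a^+\|^2\le2\mathcal G_a(y).$$

*Proof.* Strong convexity and Assumption 1 give the first claim. Danskin's formula gives $\nabla\varphi_a(y)=\frac12\nabla_yf(x_a(y),y)$. This yields the smoothness and, by Assumption 2, the upper bound on $\mathcal G_a$. The other two bounds follow from strong convexity of $F_a$ and
$$2\sup\varphi_a\le F_a(a^+)\le F_a(x_a(y))=2\varphi_a(y)+\mathcal G_a(y).\qquad∎$$

**Lemma 4.** Let $\eta^2=\sigma^2/(Kq)$ and $\gamma=2^{-I}\le c\kappa^{-2}$. The final pair $(x,y)$ of $\mathrm{Prox}(a,q)$ satisfies
$$\mathbb E\big[\mathcal G_a(y)+\kappa\|x-x_a(y)\|^2\big]\le C\kappa\eta^2+C\gamma\kappa^3(\Delta+\|a\|^2).$$

*Proof.* Condition on the start $y_0$ of an epoch, and put
$$\Gamma=\mathcal G_a(y_0),\qquad\mathcal E=J\eta^2+\sum_t\mathbb E\|x_t-x_a(w_t)\|^2.$$
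These are valid choices in Lemma 2 for $\varphi_a$. The quantity $\mathcal E$ is finite because the epoch has finitely many updates, each of linear growth.

An exact inner step contracts the distance to $x_a(w_t)$ by $2/3$. Since the noise is unbiased,
$$\mathbb E\|x_t-x_a(w_t)\|^2\le\eta^2+\gamma\,\mathbb E\|a-x_a(w_t)\|^2.$$
Lemma 3 gives $\|a-x_a(w_t)\|\le\|a-a^+\|+\sqrt{2\Gamma}+\|w_t-y_0\|$. Using $w_1=y_0$ and (4),
$$\mathcal E\le2J\eta^2+3\gamma J\Big[\|a-a^+\|^2+2\Gamma+\frac{16J}{\beta}\Big(\Gamma+\frac{\mathcal E}\beta\Big)\Big].$$
Because $J/\beta\le C\kappa$, the last term can be absorbed into the left side. Thus
$$\mathcal E\le CJ\big(\eta^2+\gamma\|a-a^+\|^2+\gamma\kappa\Gamma\big).$$
By (5) and Lemma 3, the pair selected in this epoch satisfies
$$
\begin{aligned}
\mathbb E\big[\mathcal G_a(y)+\kappa\|x-x_a(y)\|^2\big]&\le\frac2J\big(600\kappa_\star\chi^{3/4}\Gamma+601\kappa\mathcal E\big)\\
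&\le\tfrac12\Gamma+C\kappa\big(\eta^2+\gamma\|a-a^+\|^2\big).
\end{aligned}\tag{6}
$$

It remains to bound the initial quantities. Smoothness, Assumption 4 and Lemma 1 give $\|\nabla f(0,0)\|_{B^{-1}}^2\le C\kappa_\star\Delta$. Also $\|x_a(0)-a\|\le\|\nabla_xf(a,0)\|$. Assumption 1 and Lemma 3 now give
$$\mathcal G_a(0)+\|a-a^+\|^2\le C\kappa_\star^2(\Delta+\|a\|^2).$$
Iterating (6) over the $I$ epochs proves the lemma. ∎

**Proof of Theorem 1.** Let $\hat F(a)=F_a(a^+)$. Testing the minimum that defines $\hat F(a')$ at $a^+$ gives
$$\hat F(a')\le\hat F(a)-\|a-a^+\|^2+\|a'-a^+\|^2.$$
Put $X=\sum_{i<T}\mathbb E\|a_{i+1}-a_i^+\|^2$. Then
$$\sum_{i<T}\mathbb E\|a_i-a_i^+\|^2\le\Delta+X,\qquad\mathbb E\|a_i\|^2\le2T(\Delta+2X).$$
Lemmas 3 and 4 give $X\le CT\kappa\eta^2+C\gamma\kappa^3T^2(\Delta+X)$.

For any fixed $c_1>0$, a large enough constant in the theorem ensures
$$\Delta\le c_1T\epsilon^2,\qquad\kappa\eta^2\le c_1\epsilon^2,\qquad\gamma\kappa^4T^2\le c_1.$$
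For small $c_1$ it follows that $X\le Cc_1T\epsilon^2$. The randomly selected anchor $a$ therefore has $\mathbb E\|a-a^+\|^2\le Cc_1\epsilon^2$ and $\Delta+\mathbb E\|a\|^2\le CT^2\epsilon^2$. In the final call, the bound of Lemma 4 is at most $Cc_1\epsilon^2/\kappa_\star$ in expectation.

Since $\nabla_xf(x_a(y),y)=2(a-x_a(y))$, Lemmas 1 and 3 give
$$\|\nabla F(\hat x)\|^2\le C\big(\|a-a^+\|^2+\kappa_\star\mathcal G_a(y)+\kappa_\star^2\|\hat x-x_a(y)\|^2\big).$$
The expectation is at most $\epsilon^2$ for small $c_1$.

Each call of Prox takes $IJ(I+1)$ rounds, which gives both counts. The estimates above bound the second moment of every query independently of $d,p$. By Markov's inequality the algorithm is dimension-free. ∎

### A.2 Construction of the Hard Instance

We build on zero-chains [4], the division of alternate links between clients [2], random coordinate partitions as in [19], and the rare-event oracle of [1]. The multiscale storage of progress in Lemma 5 is inspired by tree embeddings [3].

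The dual coordinates will be *soft* or *stiff*, and the soft ones certify the PL condition. The construction prevents the algorithm from separating the two kinds.

The notation of Section A.1 is no longer in use. All functions below have locally Lipschitz gradients, and bounds on second derivatives hold almost everywhere. Dots denote directional derivatives.

Fix integers $N\ge1$, $\rho=N^2$ and $n=2^H\ge2\rho$. Put $S=C_0H$, where $C_0$ is a large absolute constant. Constants written $C$ do not depend on $C_0$. Those inside $O(\cdot)$ may.

Fix a smooth nondecreasing $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$\operatorname{cut}(s)=1-\zeta(|s|-1),\qquad\operatorname{sat}(s)=\int_0^s\operatorname{cut},\qquad\psi(s)=s-S\operatorname{sat}(s/S).$$
Thus $|\operatorname{sat}|\le2$, $\psi=0$ on $[-S,S]$, and $0\le\psi'\le1$. Every nonnegative function $g$ on $\mathbb R$ obeys $|g'|^2\le2g\sup|g''|$. Hence
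$$\zeta'\le C\sqrt\zeta,\qquad|\psi''|\le C\sqrt{\psi'}/S.\tag{7}$$

#### A long chain with a small Lipschitz constant

For $m,o\in\mathbb R^n$, set $o_0=1$ and
$$\pi_k=\psi'(m_k),\qquad\omega_k=\exp\Big(-\sum_{l>k}\pi_l\Big),$$
$$\iota_k=\zeta(o_{k-1})\big[4S+S\operatorname{sat}(m_k/S)+(1-\omega_k)\operatorname{sat}(o_k)\big]\in[0,8S].$$

Arrange $1,\dots,n$ as a binary search tree with root $n$. Node $k$ has height $j$ if $2^j$ is the largest power of two dividing $k$. For $j\ge1$ its children are $k^\pm=k\pm2^{j-1}$, except that the root has no right child. Missing children have value $0$.

Put $M_j=12S(j+1)2^j$ and $\zeta_k=\zeta(2^{-j}o_k-1)$, and define
$$V_k=(1-\zeta_k)V_{k^-}+\zeta_k(M_{j-1}+V_{k^+})+\iota_k+\int_0^{o_k}\zeta(s)\operatorname{cut}(s/2^{j+1})\,ds.$$
Induction gives $0\le V_k\le M_j$. Finally, let
$$V(m,o)=V_n+\sum_k\omega_k\pi_k\operatorname{sat}(o_k)-3\rho\operatorname{sat}\Big(\frac{\sqrt{1+\|o_-\|^2}}{3\rho}\Big).\tag{8}$$
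Write $\partial=\nabla_m+\nabla_o$.

**Lemma 5.** The function $V$ has the following properties.

(i) $|V|=O(H^3n)$, and both $V$ and $\nabla V$ are $O(H^3)$-Lipschitz.

(ii) $\partial V=P+E$, where $P\ge0$ and $\|E\|\le C/C_0$. If $\|o_-\|\le2\rho$ and $o_n\le2n$, then $\|P\|\ge1/2$.

(iii) Suppose $o_k=0$ and $m_l=o_l=0$ for all $l>k$. Then $\partial V/\partial o_k=\psi'(m_k)$, and all derivatives in $m_l,o_l$ with $l>k$ vanish.

*Proof.* **(i)** Along a unit direction, (7) and the Cauchy-Schwarz inequality give
$$|\dot\pi_k|\le C\sqrt{\pi_k}\,|\dot m_k|/S,\qquad|\dot\omega_k|\le C\sqrt{\omega_k}/S,\qquad|\ddot\omega_k|\le C\sqrt{\omega_k}.$$
Since $\pi_k\le1$, comparison with $\int_0^\infty e^{-s/2}ds$ gives $\sum_k\sqrt{\omega_k}\,\pi_k\le C$. The first two derivatives of the sum in (8) are therefore bounded by $C$. The part of its first derivative that passes through $\pi,\omega$ is at most $C/S$. The last term of (8) also has first and second derivatives bounded by $C$.

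Let $G_j,G_j'$ bound the first and second derivatives of $V_k$ at height $j$. The child values enter as a convex combination, so
$$G_j\le G_{j-1}+C2^{-j}M_j+CS,\qquad G_j'\le G_{j-1}'+C2^{-j}G_{j-1}+C4^{-j}M_j+CS.$$
Summing over $j$ proves (i).

**(ii)** Let $P$ be $\partial V$ computed with $\pi,\omega$ held fixed. Every contribution to $P$ is nonnegative, because $V_{k^-}\le M_{j-1}$. At each height, the weights with which the nodes enter $V_n$ sum to at most one. Hence the remainder satisfies $\|E\|\le C(H+1)/S$.

Now assume $\|o_-\|\le2\rho$ and $o_n\le2n$. If some $o_k<-1$, the last term of (8) gives $\|P\|\ge1/\sqrt2$.

Otherwise, search from the root. At a node of height $j$, go left if $o_k<1$, go right if $o_k>2^{j+1}$, and stop in the remaining case. Every visited node has weight one. If the search stops at $k$, the integral in $V_k$ gives $P_k\ge1$.

If the search leaves the tree, let $k$ be the node of its last left turn. Then $|o_k|\le1$. Either $k=1$ or the search turned right at $k-1$, so $o_{k-1}\ge1$. Therefore
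$$P_k\ge(1-\pi_k)+(1-\omega_k)+\omega_k\pi_k\ge1.$$

**(iii)** Near such a point, $\pi_l=0$ for $l>k$ and $\omega_k=1$. Since $\zeta(0)=\zeta'(0)=0$, the only contribution to the listed derivatives comes from $\omega_k\pi_k\operatorname{sat}(o_k)$. ∎

#### One dual stage

A stage consists of $n$ blocks and a scalar $Z$. Block $k$ has variables $a_{k,1},\dots,a_{k,N+1},b_k,s_k$.

Give $a_{k,1},\dots,a_{k,N}$ mass $1/(4N)$ each. Give the other three block variables mass $1/4$ each, and give $Z$ mass $1$. The squared norm of a dual vector is its mass-weighted sum of squares. The variables $s_k$ and $Z$ are soft, and the others are stiff. Define
$$\|y\|_D^2=\rho\,\|y_{\rm stiff}\|^2+\rho^{-1}\|y_{\rm soft}\|^2.$$

Let $m_k$ be twice the mass-weighted mean of block $k$. With $a_{k,0}=0$, put
$$o_k=\frac{s_k+b_k}2-a_{k,N+1},\quad\delta_k=\frac{s_k-b_k}2,\quad A_k=m_k-o_k,\quad u_{k,j}=\sqrt N(a_{k,j}-a_{k,j-1}).$$
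These derived vectors carry ordinary Euclidean norms.

Changing $s_k$ changes each of $m_k,o_k,\delta_k$ at rate $1/2$. Thus $A$, $m-\delta$, $o-\delta$ and $u$ depend only on stiff variables. Along any direction of unit $D$-norm,
$$\|\dot A\|,\|\dot m-\dot\delta\|,\|\dot o-\dot\delta\|\le C/N,\qquad\|\dot m\|,\|\dot o\|,\|\dot\delta\|,|\dot Z|\le CN,\qquad\|\dot u\|\le4.\tag{9}$$

We now define four functions on the stage.

**The client terms.** For $\alpha\in\{0,1\}$, let $u_k^\alpha$ collect the $u_{k,j}$ with $j\equiv\alpha\pmod2$. Put
$$W^\alpha=\sum_k\Big[\big(16\|u_k^\alpha\|-m_k/N\big)_+^2+\big(-16\|u_k^\alpha\|-m_k/N\big)_+^2\Big].$$
Each summand is twice the squared distance from $(-m_k/N,16u_k^\alpha)$ to the convex cone $\{(s,v):s+\|v\|\le0\}$. By (9), $W^\alpha$ is $C$-smooth in the $D$-norm. Its derivative in $u_{k,j}$ vanishes when $u_{k,j}=0$.

Let $W=(W^0+W^1)/2$ and $w=-\nabla_mW$, with $u$ fixed. We have $|a_{k,j}|\le\sqrt2\|u_k\|$, so $|A_k|\le4\max_\alpha\|u_k^\alpha\|$. Differentiating $W$ gives
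$$w_k\ge(3N|A_k|-o_k)_+/\rho,\qquad W\le\rho\|w\|^2.\tag{10}$$

**The cancelling term.** Put
$$\Sigma=\sum_k\psi(A_k)\operatorname{cut}\Big(\frac{o_k}{NA_k}\Big),$$
where a summand is zero for $|A_k|\le S$. This term will cancel the derivative in Lemma 5(iii).

Each summand has first and second derivatives bounded by $C$ as a function of $(A_k,o_k/N)$. On its support, $|A_k|\ge S$ and $|o_k|\le2N|A_k|$, so (10) gives $w_k\ge|A_k|/N$. The operator $\partial$ leaves $A$ fixed. Hence
$$|(\partial\Sigma)_k|\le Cw_k/S,\qquad|\Sigma|\le N\sqrt n\,\|w\|\le n\|w\|.\tag{11}$$

**The flattened chain.** Put $m'=m-\delta+\delta/\rho$ and $o'=o-\delta+\delta/\rho$, and let
$$\tilde V=\rho\,V(m',o')-(\rho-1)\,V(m-\delta,o-\delta).$$
This finite difference preserves the slope of $V$ in the soft variables and divides its curvature there by $\rho$. Precisely,
$$2\nabla_s\tilde V=\partial V(m',o').\tag{12}$$
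At $\delta=0$ we have $\tilde V=V(m,o)$ and $\nabla_\delta\tilde V=0$, where $m,o$ are held fixed.

By Lemma 5(i), we can fix $M=\Theta(H^3n)$ with $M\ge2n$ such that $|\tilde V|\le M/2$ whenever $\|\delta\|\le\rho$.

**The progress of the stage.** Put $\Xi=\zeta\big((\|\delta\|^2+o_n^2)/\rho^2\big)$ and
$$\lambda=\operatorname{sat}\Big(\frac{\tilde V+\Sigma}{M}\Big)+\frac\rho M\Big[\Xi\operatorname{sat}(Z/\rho)+\int_0^{Z/\rho}\zeta\Big].$$
Then $\lambda\ge-3$ everywhere, $\lambda\le2$ when $Z=0$, and $\lambda\to\infty$ as $Z\to\infty$.

#### The minimax instance

Take $T$ stages and a primal vector $x\in\mathbb R^T$. Put $t_i=x_i/\sqrt M$ and $t_0=1$. Define
$$F_0(t)=\sum_{i=1}^T\Big[(t_i)_-^2-\zeta(2t_{i-1}-1)\big(2+\operatorname{sat}(t_i)\big)\Big],$$
$$\Phi(t',t,\lambda)=\big(8\zeta(2t')-3-\lambda\big)_+^2+\zeta(2t'-1)\big(2-\operatorname{sat}(t)\big)\big(1-\zeta(\lambda-2)\big).$$

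Divide the clients as evenly as possible into two types, with $K_\alpha$ clients of type $\alpha$. Each client of type $\alpha$ holds
$$f^\alpha=MF_0(t)-\sum_{i=1}^T\Big[M\Phi(t_{i-1},t_i,\lambda_i)+\frac{K}{2K_\alpha}W_i^\alpha+\frac{(Z_i)_-^2}{\rho}\Big].\tag{13}$$
The global function $f$ has $W_i$ in place of the weighted client term.

**Lemma 6.** For a large enough $C_0$, the following hold.

(i) Each $f^\alpha$ is $L_0$-smooth in the norm $(\|x\|^2+\|y\|_D^2)^{1/2}$, where $L_0=\Theta(H^3)$.

(ii) $F=MF_0$. Both gaps in Assumption 4 are at most $68MT$, and $\|\nabla F(x)\|\ge\sqrt M$ whenever $t_T<1$.

(iii) $\|\nabla_yf\|_{D^{-1}}^2\ge(c\rho/M)(F-f)$ everywhere.

*Proof.* **(i)** Along a direction of unit norm, both arguments of $V$ in $\tilde V$ move at rate at most $C/N$, by (9). Therefore
$$|\dot{\tilde V}|=O(H^3N),\qquad|\ddot{\tilde V}|=O(H^3),\qquad|\dot\Sigma|\le C\sqrt n,\qquad|\ddot\Sigma|\le C.$$
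The bracket in $\lambda$ has bounded first and second derivatives in $(\delta,o_n,Z)/\rho$, which moves at rate at most $C/N$. It follows that $M\dot\lambda^2+M|\ddot\lambda|=O(H^3)$.

On $\lambda\ge-3$, the first and second derivatives of $\Phi$ are bounded by $C$. The function $F_0$ is $C$-smooth, and $K/(2K_\alpha)\le3/2$. Each variable occurs in at most two summands of (13). This proves (i).

**(ii)** The subtracted terms in (13) are nonnegative. They all vanish when every $Z_i$ is large and the other dual variables are zero. Thus $F=MF_0$. The gap bounds follow from $F_0(0)\le0$, $F_0\ge-4T$ and $\Phi\le68$.

Each summand of $F_0$ is nonincreasing in each variable. At the first $i$ with $t_i<1$,
$$\partial F_0/\partial t_i\le-\operatorname{cut}(t_i)-2(t_i)_-\le-1.$$

**(iii)** Fix one stage and let $\theta=-\partial\Phi/\partial\lambda$. Then $0\le\theta\le C$. The second term of $\Phi$ is at most $4$, and it is nonzero only where the first exceeds $4$. Both terms are nonincreasing in $\lambda$. Consequently $\Phi\le\theta^2$.

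Let $\gamma$ be the Euclidean norm of the partial derivatives of $f$ in $(s,Z)$. We have
$$\frac{\partial f}{\partial Z}=\theta\big[\Xi\operatorname{cut}(Z/\rho)+\zeta(Z/\rho)\big]+\frac{2Z_-}{\rho}.$$
Considering the ranges $Z<-\rho$, $|Z|\le\rho$ and $Z>\rho$, we obtain
$$\gamma\ge c\,\theta\,\Xi,\qquad\gamma\ge2Z_-/\rho.\tag{14}$$

Put $\tau=\operatorname{cut}((\tilde V+\Sigma)/M)$. By (12),
$$2\nabla_sf=w+\theta\tau(P+E+\partial\Sigma)+\theta E'.$$
Here $P,E$ are evaluated at $(m',o')$. The vector $E'$ comes from differentiating $\Xi$, and (7) gives $\|E'\|\le C\sqrt\Xi$.

For large $C_0$, (11) gives $w+\theta\tau\,\partial\Sigma\ge w/2$. Since $w$ and $P$ are nonnegative,
$$2\gamma\ge\max\big\{\|w\|/2,\ \theta\tau\|P\|\big\}-C\theta\big(C_0^{-1}+\sqrt\Xi\big).\tag{15}$$

We claim that $\gamma\ge c\theta$. Choose an absolute $c_0\in(0,1)$ small enough, and $C_0$ large enough, that the last term of (15) is at most $\min(\theta,1)/4$ whenever $\Xi<c_0$. There are three cases.

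- If $\Xi\ge c_0$, the claim follows from (14).
- If $\Xi<c_0$ and $\|w\|\ge1$, then (15) gives $2\gamma\ge1/4\ge c\theta$.
- If $\Xi<c_0$ and $\|w\|<1$, then $\|\delta\|,|o_n|\le\rho$. By (11) and the choice of $M$, we have $\tau=1$. By (10), $\|o_-\|\le\rho$. Hence $\|o'_-\|\le2\rho$ and $o'_n\le2n$. Lemma 5(ii) and (15) give $2\gamma\ge\theta/4$.

The claim and (15) now imply $\|w\|\le C\gamma$. This stage's contribution to $F-f$ is therefore
$$M\Phi+W+Z_-^2/\rho\le M\theta^2+\rho\|w\|^2+\rho\gamma^2\le CM\gamma^2.$$
Its contribution to $\|\nabla_yf\|_{D^{-1}}^2$ is at least $\rho\gamma^2$. Summing over the stages proves (iii). ∎

#### Hiding the coordinates

Let $d_0$ be a multiple of $4N$. Represent each block in its own copy of $\mathbb R^{d_0}$. Draw a uniform sign vector and an independent uniform partition into cells, with one cell for each block variable and with sizes proportional to the masses. The variable is $\sqrt{d_0}$ times the average of the signed entries in its cell. Represent each $Z_i$ and $x_i$ in the same way, with a single cell.

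The metric $D$ becomes a diagonal matrix with entries $\rho$ and $\rho^{-1}$. Signed averaging is an orthogonal projection that commutes with this matrix, and its range is isometric to the mass-weighted space. Thus Lemma 6 continues to hold.

Reveal the random choices in the following order. Go through the stages in order. Within a stage, go through the blocks, revealing first the signs and then the cells of $a_{k,1},\dots,a_{k,N+1}$. End the stage with the signs for $Z_i$ and then those for $x_i$. This gives
$$n_*=T\big(n(N+2)+2\big)$$
choices. After all of them, reveal the splits between $b_k$ and $s_k$. Let $n'\le2n_*$ be the total number of choices.

Each choice determines a unit vector $e_l$. For a sign choice, it is the normalized sign vector. For a cell choice, it is the signed unit vector that is constant on the new cell, constant on the remaining part of the block, zero elsewhere, and orthogonal to the earlier vectors. Orient it to be positive on the new cell after removing signs.

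Each $f^\alpha$ is a fixed function of the coordinates $\langle e_l,z\rangle$. Let $U_l=\operatorname{span}(e_1,\dots,e_l)$, with orthogonal projection $\Pi_l$. Call $l$ **barred** to type $\alpha$ if choice $l$ reveals a cell $a_{k,j}$ with $j\not\equiv\alpha\pmod 2$. Any six consecutive indices up to $n_*$ contain one barred to each type.

**Lemma 7.** For $l<n_*$, we have $\nabla f^\alpha(U_l)\subseteq U_{l+1}$. If $l+1$ is barred to type $\alpha$, then $\nabla f^\alpha(U_l)\subseteq U_l$. Moreover, for every fixed $z$ and every $l\le n'$,
$$\mathbb E\big[\langle e_l,z\rangle^2\mid\text{earlier choices}\big]\le4\|z\|^2/d_0.\tag{16}$$

*Proof.* Apply the chain rule, treating $(m,o,\delta,u,Z,t)$ as independent variables. On $U_l$ we have $\delta=0$ in every stage, and all derivatives in $\delta$ vanish.

Suppose the next choice belongs to block $k$. Then $o_k=0$ and the later blocks are zero. Since $\partial\Sigma/\partial o_k=-\psi'(m_k)$, Lemma 5(iii) shows that the derivative in $o_k$ vanishes. So do the derivatives in the later blocks. The gradient of $m_k$ is parallel to the block's sign vector.

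If that sign vector is the next choice, then $u_k=0$, and the client terms contribute nothing further. Otherwise, suppose $j\le N$ cells are known. Then $u_{k,j'}=0$ for $j'\ge j+2$. The only possible new direction is the gradient of $u_{k,j+1}$. It lies in $U_{l+1}$ and occurs only for the type of parity $j+1$.

In a stage with $o_n=Z=0$, the derivative in $Z$ vanishes. If $Z_i=0$, then $\lambda_i\le2$, and the terms $\operatorname{sat}(t_i)$ in $F_0$ and $\Phi$ cancel. If also $t_i=0$ and all later stages are zero, the derivatives in $t_i$ and in those stages vanish, because $\lambda\ge-3$. These facts also cover the cases where the next choice belongs to $Z_i$ or $x_i$.

For a sign choice, (16) is immediate. For a cell choice, $e_l$ is, after removing signs, an exchangeable unit vector with zero sum on at least $d_0/2$ coordinates. Its conditional second-moment matrix is at most $(d_0/2-1)^{-1}I\preceq4I/d_0$. ∎

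### A.3 Proofs of the Lower Bounds

**Choice of parameters.** Take $N=\lfloor\chi^{1/4}\rfloor$. Let $n$ be the largest power of two with
$$n\le\frac{\kappa_\star\rho}{C_1\log^6(2\kappa)},$$
where $C_1$ is a large absolute constant. The hypothesis on $\kappa_\star$ ensures $n\ge2\rho$. Also $H\le\log_2\kappa$.

Replace each $f^\alpha(x,y)$ by $\nu_1f^\alpha\big(x/\nu_2,\ y/(N\nu_2)\big)$, where
$$\nu_1L_0/\nu_2^2=L,\qquad\nu_1\sqrt M/\nu_2=2\epsilon.$$
Set $B=D/\rho$ and $T=\lfloor L\Delta/(272L_0\epsilon^2)\rfloor\ge1$.

The entries of $B$ are $1$ and $N^{-4}\ge1/\chi$. By Lemma 6, the condition number in this metric is $O(L_0M/\rho)=O(H^6n/\rho)$, which is at most $\kappa_\star$. The gaps are at most $68\nu_1MT\le\Delta$. Hence Assumptions 1, 2 and 4 hold, and
$$|\langle e_{n_*},z\rangle|<\nu_2\sqrt M\quad\Longrightarrow\quad\|\nabla F(x)\|\ge2\epsilon.\tag{17}$$
For a small enough constant in $R_0$, we have $R_0\le TnN/10$. Thus $5R_0+6\le n_*$.

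Define levels as follows. Put $l_0=0$. For round $s$, let $l_s^\alpha$ be the least $l\ge l_{s-1}$ such that $l+1$ is barred to type $\alpha$. Put $l_s=\max_\alpha l_s^\alpha$. Then $l_s\le5s<n_*$ for $s\le R_0$. By Lemma 7, $\nabla f^\alpha$ maps $U_{l_s^\alpha}$ into itself.

**Proof of Theorem 2.** Let $Q\ge1$ and $r$ be the algorithm's bounds. Choose $0<\eta<\nu_2\sqrt M$ such that $20QL^2n'\eta^2\le\sigma^2$.

Let $l(z)$ be the largest $l$ with $|\langle e_l,z\rangle|>\eta$, or $0$ if there is none. Put $\bar g(z)=\nabla f^\alpha(\Pi_{l(z)}z)$. Since $f^\alpha$ depends only on $\Pi_{n'}z$,
$$\|\bar g(z)-\nabla f^\alpha(z)\|^2\le L^2n'\eta^2.$$
With probability $1/(20Q)$, the oracle returns $\bar g+20Q(\nabla f^\alpha-\bar g)$. Otherwise it returns $\bar g$. This oracle satisfies Assumption 3.

Compare the real execution with an ideal one that uses the same internal randomness. In round $s$, the ideal oracle of type $\alpha$ always returns $\bar g$, and it computes $l(z)$ using only indices up to $l_s^\alpha$.

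An ideal answer lies in $U_{l_s^\alpha}$ and is determined by $z$ and the first $l_s^\alpha$ choices. By induction, the ideal queries of type $\alpha$ in round $s$ depend only on those choices and the internal randomness. All messages in that round depend only on the first $l_s$ choices and the internal randomness.

Call an ideal query *bad* if it has norm at most $r$ and $|\langle e_l,z\rangle|>\eta$ for some $l$ above its level. Treat the output as one more query, at the final level. By (16) and Markov's inequality, a bad query occurs with probability at most
$$\frac{4(Q+1)n'r^2}{d_0\eta^2}.$$
Choose $d_0$ so that this is at most $1/20$. The probability that the oracle takes its rare branch in any of the $Q$ calls is also at most $1/20$.

Outside these two events, the executions agree until a query leaves the ball of radius $r$. By (17), with probability at least $0.9$, either some real query or the output leaves this ball, or $\|\nabla F(\hat x)\|\ge2\epsilon$. By averaging, this remains true for some fixed signs and partitions.

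On that instance the algorithm leaves the ball with probability at most $0.1$. Therefore $\mathbb E\|\nabla F(\hat x)\|\ge1.6\epsilon$. ∎

**Proof of Theorem 3.** **(a)** Keep the same functions of the coordinates $\langle e_l,z\rangle$, but allow the $e_l$ to be arbitrary orthonormal vectors in their respective primal or dual spaces. Rotate $B$ accordingly, and extend it by the identity on the orthogonal complement. The assumptions and the subspace inclusions of Lemma 7 still hold.

In each round, simulate first the type with the smaller level. Just before simulating a type, choose any missing vectors up to its level, orthogonal to all earlier queries. Choose the remaining vectors after the output is produced, orthogonal to it and to all queries. This is possible in sufficiently high dimension.

The projection onto $U_{n'}$ of each query then lies in the subspace for its level. Its exact gradient depends only on vectors already chosen, so the simulation is consistent. The output is orthogonal to $e_{n_*}$, and (17) applies.

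**(b)** Use the diagonal instance with any fixed signs and partitions. If a vector lies in $U_l$, its entrywise square is constant on every revealed cell and on the unrevealed remainder of every block.

Both matrix rules of [7] act entrywise on squares of averaged gradient estimates or of their differences. Matrices built in this way from vectors in $U_l$ therefore preserve every $U_{l'}$ with $l'\ge l$. All other AdaFGDA updates are linear combinations.

By induction, the iterates and gradient estimates of type $\alpha$ during round $s$ lie in $U_{l_s^\alpha}$. The output is again orthogonal to $e_{n_*}$, and (17) applies. ∎
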